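# MINIMAX SEPARATION EXPONENTS IN LARGE-SCALE GAUSSIAN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how small an effect can be detected when testing an arbitrary subset of regression functions in a sparse functional linear regression with at least as many predictors as observations. The predictors and errors are Gaussian, the score variances decay polynomially, the standardized covariance is unknown but well conditioned, and the regression functions lie in a Sobolev ball of order at least one. We determine the minimax separation rate in the maximal $L^2$ norm, up to a factor $n^{o(1)}$, jointly in the sparsity, the number of predictors, and the size of the hypothesis. The rate contains a confounding term that does not depend on the number of predictors. Its lower bound hides an effect along a chain of correlated curves, and then imitates the resulting dense coefficients by sparse ones. The rate is attained by a decorrelated score test with two truncation sizes, which requires the sparsity and regularity constants and uses an exhaustive search. We also obtain the minimax exponent for estimating all regression functions uniformly.

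*Key words and phrases:* Decorrelated score, functional data, high dimensions, minimax testing, moment matching.

## 1. Introduction

Functional linear regression (FLR) explains a scalar response through integrals of random curves. With $p$ curves on a compact interval and $n$ independent and identically distributed (i.i.d.) subjects, the model is
$$Y_i=\sum_{j=1}^p\int X_{ij}(u)\beta_j(u)\,du+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
For $p=1$, optimal rates are known for estimation (Hall and Horowitz (2007)) and for testing (Hilgert, Mas and Verzelen (2013); Lei (2014)). In a large-scale FLR, $p$ exceeds $n$ and at most $q$ functions are nonzero. Given any set $\mathcal H$ of $h$ indices, Xue and Yao (2021) tested
$$H_0:\ \beta_j=0\ \text{ for all } j\in\mathcal H \tag{1.2}$$
by extending the decorrelated score of Ning and Liu (2017). They proved that the level is asymptotically correct, under conditions that require $\log p\ll n^{1/9}$ and $q\ll n^{1/4}$. Jin and Jiang (2024) treated generalized models and local alternatives. These results give sufficient conditions, and leave open what the best test can detect.

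For one coefficient among scalar predictors with an unknown covariance, the minimax rate in the usual sparse regime is $n^{-1/2}+q\log p/n$ (Cai and Guo (2017)); see Bradic, Fan and Zhu (2022) and Xie and Huang (2026) for extensions. For groups of $d$ variables, the bias correction of Mitra and Zhang (2016) has a remainder bound of order $q(d+\log p)/n$. A curve has no finite group size, however, and any part of it that is truncated acts as an omitted confounder.

The main contribution of this study is the minimax exponent for (1.2) under the Gaussian conditions of Section 2. Suppose that the $k$th score of each curve has variance of order $k^{-a}$, with $a>1$, and that the regression functions have smoothness $\delta\ge1$. Put
$$\alpha=\delta+\frac a2,\qquad r(x)^2=\Big(\frac{\sqrt x}{n}\Big)^{4\alpha/(4\alpha+1)}+\frac xn,\qquad L=\log p,\qquad L_h=\log(eh).$$
For $2\le q\le n\le p$, we show that the smallest detectable value of $\max_{j\in\mathcal H}\|\beta_j\|_{L^2}$ is $n^{o(1)}\min(1,\psi_n)^{\delta/\alpha}$, where
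$$\psi_n=r(L_h)+q\,r(L)^2+q\,n^{-1+1/(4\alpha)}+q^{1/2}\Big(\frac qn\Big)^{\alpha}. \tag{1.3}$$

The lower bounds for the first two terms adapt the mixtures of Gayraud and Ingster (2012) and Cai and Guo (2017). The fourth term reflects the difficulty of dense regression with an unknown covariance, studied for the signal strength by Verzelen and Gassiat (2018) and Kong and Valiant (2018). The third term is, to our knowledge, new. It is generated by $n^{1/(2\alpha)}$ scores per curve, which is more than the number needed to estimate or detect a single function. We obtain it by transferring a lower bound for a dense regression to a sparse one.

To match all four terms, we construct a test that gives a long expansion to some nuisance curves and a short expansion to the rest. The curves with a long expansion are selected so that the number of possible selections has a bound free of $p$.

## 2. Minimax Separation for a General Hypothesis in a Large-Scale FLR

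Fix an orthonormal basis $\{\phi_k\}$, and write $X_j=\sum_k\theta_{jk}\phi_k$ and $\beta_j=\sum_k\eta_{jk}\phi_k$. The curves are fully observed. With $z_{jk}=k^{a/2}\theta_{jk}$ and $g_{jk}=k^{-a/2}\eta_{jk}$, model (1.1) becomes
$$Y=\sum_{j=1}^p\sum_{k\ge1}z_{jk}g_{jk}+\epsilon .$$
The constants $a>1$, $\delta\ge1$, and $M>1$ are fixed, so that $\alpha>3/2$. The quantities $p$, $q$, and $\mathcal H$ may vary with $n$. We assume the following.

(C1) The scores $z_{jk}$ are jointly centered Gaussian, and their covariance $\Sigma$ satisfies $M^{-1}I\preceq\Sigma\preceq MI$. The error is $N(0,\sigma^2)$, with $\sigma^2\le2$, and is independent of the scores.

(C2) At most $q$ of the $\beta_j$ are nonzero, and $\sum_kk^{2\delta}\eta_{jk}^2=\sum_kk^{2\alpha}g_{jk}^2\le1$ for every $j$.

(C3) We have $2\le q\le n\le p$, and $\mathcal H$ is nonempty.

Let $\mathcal M_0$ contain the models satisfying (C1), (C2), and (1.2). Let $\mathcal M_1(\rho)$ contain those satisfying (C1), (C2), and $\max_{j\in\mathcal H}\|\beta_j\|_{L^2}\ge\rho$. The minimax testing error is
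$$\mathcal R_n(\rho)=\inf_\Phi\Big\{\sup_{\mathcal M_0}E\Phi+\sup_{\mathcal M_1(\rho)}E(1-\Phi)\Big\},$$
where $\Phi$ ranges over all tests and an empty supremum is zero.

**Theorem 1.** *Under conditions* (C1)–(C3)*, let $\rho_n=\min(1,\psi_n)^{\delta/\alpha}$. For every fixed $\nu>0$,*

1) $\mathcal R_n(n^{-\nu}\rho_n)\to1$;

2) $\mathcal R_n(n^{\nu}\rho_n)\to0$.

The first term of (1.3) is the oracle term, which is present without any nonzero nuisance function. The oracle exponent is therefore attainable exactly when, up to a factor $n^{o(1)}$,
$$q\le\frac{r(L_h)}{r(L)^2+n^{-1+1/(4\alpha)}},$$
provided that $r(L_h)$ decays polynomially. Moreover, $r(L)^2\le n^{-2\alpha/(2\alpha+1)}+2L/n$. Hence, polynomially small effects can be detected if and only if $q\le n^{-c}\min\{n^{2\alpha/(2\alpha+1)},n/\log p\}$ for some $c>0$ and all large $n$.

For a single tested function and $\log p\le n^{1/(8\alpha^2)}$, the second term of (1.3) is dominated by the third. The exponent then does not depend on $p$, and has the three phases shown in Table 1.

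Table 1. Order of $\psi_n$ when $h=1$ and $\log n\le\log p\le n^{1/(8\alpha^2)}$. Here, $q_1=n^{1-1/(4\alpha)-2\alpha/(4\alpha+1)}$.

| Sparsity | Order of $\psi_n$ |
|---|---|
| $q\le q_1$ | $n^{-2\alpha/(4\alpha+1)}$ |
| $q_1\le q\le n^{1-1/(2\alpha)}$ | $q\,n^{-1+1/(4\alpha)}$ |
| $q\ge n^{1-1/(2\alpha)}$ | $q^{1/2}(q/n)^\alpha$ |

**Remark 1.** Conditions (C1) and (C2) are a Gaussian version, with two-sided variance decay, of the design and smoothness conditions of Xue and Yao (2021). Their condition (B1), with their choice $R_n\sim q_n$, forces $q\ll n^{(\delta-a-1)/(4\delta+2a+2)}$. For $a=2$ and $\delta=4$, this exponent is $1/22$. In the setting of Table 1, the oracle exponent persists until $q\approx n^{0.474}$, and polynomial separation until $q\approx n^{0.909}$.

The two settings differ in other respects. We do not assume that the decorrelation matrix is sparse, as their condition (B2) does, and our lower bounds use this freedom. Their test covers subGaussian data and is computationally practical. Ours serves to identify the statistical limit.

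Xue and Yao (2021) also bounded $\max_j\|\hat\beta_j-\beta_j\|_{L^2}$. The next result gives the best exponent for this loss.

**Theorem 2.** *Under conditions* (C1)–(C3)*, compute $\psi_n$ with $h=p$, and let $\bar\rho_n=\min\{1,\psi_n+n^{-\alpha/(2\alpha+1)}\}^{\delta/\alpha}$. For every fixed $\nu>0$, some estimator satisfies $\max_j\|\hat\beta_j-\beta_j\|_{L^2}\le n^{\nu}\bar\rho_n$ with probability tending to one, uniformly over the models. No estimator does so with $n^{-\nu}\bar\rho_n$ in place of $n^\nu\bar\rho_n$.*

Below, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $a$, $\delta$, $M$, and the fixed small exponents. The symbol $\lessapprox$ also hides a fixed power of $\log n$.

## 3. Lower Bound by Hidden Chains of Nuisance Predictors

We first construct a dense regression in which one coefficient cannot be detected. Fix $\omega>0$, an integer $J>1/\omega$, and $\gamma\in(0,1/2)$ with $(1\pm2\gamma)^2\in[M^{-1},M]$.

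There are $2J+1$ blocks of $N$ nuisance scores, labeled $b\in\{X1,\dots,XJ,Y1,\dots,YJ,0\}$. Each block has a unit vector $c^b\in\mathbb R^N$. Let $X,Y\sim N(0,1)$ and $E^b\sim N(0,I_N)$ be independent. For $\mu\in(0,1]$ and $\iota\in\{0,1\}$, set $G^X_0=X$, $G^Y_0=\mu Y$, and
$$
\begin{aligned}
z^{Xl}&=E^{Xl}+\gamma G^X_{l-1}c^{Xl}, & G^X_l&=\langle E^{Xl},c^{Xl}\rangle,\\
z^{Yl}&=E^{Yl}+\gamma G^Y_{l-1}c^{Yl}, & G^Y_l&=\langle E^{Yl},c^{Yl}\rangle,\qquad 1\le l\le J,\\
z^0&=E^0+\iota\gamma(G^X_J+G^Y_J)c^0 .
\end{aligned}\tag{3.1}
$$
One chain starts from the tested score $X$, and the other from the response. They are joined only if $\iota=1$.

The map from $(X,Y,E)$ to $(X,Y,z)$ differs from the identity by at most $2\gamma$ in norm. Thus, the covariance bounds in (C1) hold.

The joint density is proportional to $\exp\{-(X^2+Y^2+\sum_b\|E^b\|^2)/2\}$. Express each $E^b$ through $(X,Y,z)$, using $G_l=\langle z^{l},c^{l}\rangle-\gamma G_{l-1}$ in each chain. The only term that contains both $X$ and $Y$ is $\langle E^0,c^0\rangle^2$, and they enter $\langle E^0,c^0\rangle$ through $\iota(-\gamma)^{J+1}(X+\mu Y)$. Completing the square in $Y$ gives
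$$Y=g_\iota X+\sum_b\Delta_{\iota b}\langle z^b,c^b\rangle+\epsilon,\qquad g_0=0,\quad |g_1|\asymp\mu,\quad|\Delta_{\iota b}|\lesssim\mu. \tag{3.2}$$
The error has variance $v_\iota\le1$, and $|g_1|\le1$. None of $g_\iota$, $\Delta_{\iota b}$, and $v_\iota$ depends on the vectors $c^b$.

**Proposition 1.** *Let $N\ge n^{1+\omega}$. Draw the unit vectors $c^b$ independently from any laws satisfying*
$$E\exp\langle w,c^b\rangle\le\exp(K\|w\|^2/N)\quad\text{for all }w\in\mathbb R^N, \tag{3.3}$$
*with $K$ fixed, and then draw $n$ i.i.d. observations from* (3.1)*. The total variation distance between the laws of the data under $\iota=0$ and $\iota=1$ tends to zero, uniformly over such laws.*

The proof shows that the overlap of two posterior draws contracts along each chain. Second moments were related to posterior overlaps in single-spike models by Banks et al. (2018).

To place (3.1) in an FLR, let each block consist of the first $d$ scores of $m$ curves, with different curves for different blocks. Thus, $N=md$. Take
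$$c^b=m^{-1/2}(u_{b1},\dots,u_{bm}),\qquad u_{bi}\ \text{i.i.d. uniform on }\{\pm d^{-1/2}\}^d. \tag{3.4}$$
For $m\asymp q$, this yields the fourth term of (1.3).

The third term needs $m\gg q$, in which case (3.2) violates the sparsity condition. We repair this with the next lemma. It uses moment matching (Lepski, Nemirovski and Spokoiny (1999)) to exchange a common shift for sparse effects, a confounding that also arises when estimating a null distribution (Cai and Jin (2010)).

**Lemma 1.** *Let $0<\tau\le\sigma_0$ and $0<\kappa\le1/2$. Let $\pi$ put mass $1-\kappa$ at zero and spread the remaining mass uniformly over $\{i\tau/J:i=-J,\dots,J\}$. If $|x|\le c_J\kappa\tau$, there is a law $\pi_x$ on the same grid such that $\pi_x(\{0\})\ge1-2\kappa$ and*
$$\mathrm{TV}\{\pi_x*N(0,\sigma_0^2),\ \pi*N(x,\sigma_0^2)\}\le C_J(\tau/\sigma_0)^{2J+1}.$$

The added coefficients point along the hidden directions $u_{bi}$, and so carry information about them. We show that the posterior law of $c^b$ given this information still satisfies (3.3). This is why Proposition 1 is stated for general priors.

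## 4. Decorrelated Score Test with Two Truncation Sizes

Fix $\nu\in(0,1)$ and a number $\psi\in[\psi_n,n^{-\nu}]$. Put $\omega=\nu/(4\alpha)$ and
$$t=\lceil\psi^{-1/\alpha}\rceil,\qquad D=\lceil\min\{n^{1/(2\alpha)},n^{1-\omega}/q\}\rceil,\qquad d=\min\{D,\lceil r(L)^{-1/\alpha}\rceil\},$$
$$\lambda=\{(qD+qL+t)/n\}^{1/2}.$$
For $j\in\mathcal H$, we estimate $g_T$, where $T=\{j\}\times[t]$ and $[t]=\{1,\dots,t\}$. We retain the first $n$ scores of every curve. In this section, $z$ denotes the retained scores and $\Sigma$ their covariance.

Let $\mathcal S$ be the family of subsets of $[p]\setminus\{j\}$ with at most $2q$ elements. A subscript $S\in\mathcal S$ selects all retained scores of the curves in $S$. Let $W_s$ multiply coordinate $(l,k)$ by $\min\{1,(s/k)^\alpha\}$. We use four independent subsamples of size $n_0\asymp n$, and write sample vectors and matrices in bold.

*Step 1: Decorrelation.* For a $pn\times t$ matrix $B$, define
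$$\|B\|_*=\|B_T\|+\max_{S\in\mathcal S}\|W_DB_S\|.$$
Let $I_T$ consist of the columns of the identity indexed by $T$. Divide the first subsample into $\lceil M^2\log n\rceil$ batches, with sample covariances $\hat\Sigma_0,\hat\Sigma_1,\dots$. Starting from $w_0=0$, let $B_i$ minimize $\|B\|$ subject to
$$\|I_T-\hat\Sigma_iw_i-B\|_*\le(2i+1)\lambda\log n, \tag{4.1}$$
and put $w_{i+1}=w_i+B_i/M$. With $w$ the last iterate, set $V=w^\top z$.

Take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^t$ with at most $5^t$ points. The next two steps are applied to $U=v^\top V$ for each $v\in\mathcal N$.

*Step 2: Selection of the long expansions.* For $F\in\mathcal S$ and $l\notin F\cup\{j\}$, put
$$U_F=U-E(U\mid z_{F\times[D]}),\qquad e_l(F)=\|W_d\,\mathrm{Cov}(z_l,U_F)\|^2 .$$
Let $P_F$ project onto the sample columns indexed by $F\times[D]$. Compute $W_d\mathbf z_l^\top(I-P_F)\mathbf U/(n_0-|F|D)$ on each of the second and third subsamples. Let $\hat e_l(F)$ be the inner product of the two results.

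The list $\mathcal L(F)$ consists of the $n^3$ indices with the largest $\hat e_l(F)$, or of all eligible indices if there are fewer. Given $S\in\mathcal S$, start from $F=\emptyset$. While $S\cap\mathcal L(F)$ is nonempty, add its smallest element to $F$. Call the result $F(S)$.

There are at most $2q$ additions, and each is chosen from a list determined by the earlier ones. Therefore,
$$\#\{F(S):S\in\mathcal S\}\le(n^3+1)^{2q}, \tag{4.2}$$
however large $p$ is.

*Step 3: Removal of the unknown support.* For $S\in\mathcal S$, let $A=\{F(S)\times[D]\}\cup\{S\times[d]\}$. On the fourth subsample, let $P_A$ project onto the columns indexed by $A$, and define
$$Q_S(v)=\frac{\mathbf U^\top(I-P_A)\mathbf Y}{n_0},\qquad Q(v)=\min_{|S_1|\le q}\ \max_{|S_2|\le q}Q_{S_1\cup S_2}(v),$$
where $S_1$ and $S_2$ exclude $j$. Comparing candidates through their unions is in the spirit of Goldenshluger and Lepski (2011). Finally, let $\hat g$ minimize $\max_{v\in\mathcal N}|Q(v)-v^\top g|$ over $g\in\mathbb R^t$.

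**Proposition 2.** *Under conditions* (C1)–(C3)*, we have $\hat g=g_T+\xi+e$, where $\xi$ is centered Gaussian given the predictors. For large $n$, with probability at least $1-1/(nh)$, the conditional covariance of $\xi$ is at most $CI/n$, and*
$$\|e\|\le n^{\nu/3}\psi+n^{-\omega/3}\|g_T\|.$$
*The conclusion remains valid if $g_T$ is replaced by an arbitrary vector.*

For the test, take $\psi=\psi_n$ and compute $\hat g_j^{(1)}$ and $\hat g_j^{(2)}$ from the two halves of the data. We reject (1.2) if
$$\max_{j\in\mathcal H}\langle\hat g_j^{(1)},\hat g_j^{(2)}\rangle>n^{\nu}\psi_n^2. \tag{4.3}$$

## Appendix

We use three Gaussian facts. Let $\zeta$ and $\zeta'$ be independent centered Gaussian vectors whose covariances have norm at most one and trace at most $s$, and let $x\ge1$.

(G1) With probability at least $1-3e^{-x}$, we have $\|\zeta\|^2\lesssim s+x$ and $|\langle\zeta,\zeta'\rangle|\lesssim\sqrt{sx}+x$.

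(G2) With probability at least $1-e^{-x}$, the sample covariance of $n$ copies of $\zeta$ has operator-norm error at most $C\{\sqrt{(s+x)/n}+(s+x)/n\}$ (Koltchinskii and Lounici (2017)).

(G3) After $k<n$ nondegenerate coordinates are regressed out of $n$ centered Gaussian observations, the residual cross-products are distributed as those of $n-k$ i.i.d. population residuals.

The definition of $r$ also gives the following. For $0<u\le1$, $s=\lceil u^{-1/\alpha}\rceil$, and $x\ge1$,
$$u\ge r(x)\ \Rightarrow\ \sqrt{sx}+x\lesssim nu^2,\qquad u\le r(x)\ \Rightarrow\ nu^2\lesssim\sqrt{sx}+x. \tag{R}$$

## A. Proofs of the Lower Bounds

### A.1. Proof of Proposition 1

Consider one chain. Let $G_l\in\mathbb R^n$ and $Z_l\in\mathbb R^{n\times N}$ collect the $n$ observations, and let $c_l$ be its $l$th direction. Then, $G_0$ is observed and $G_l=Z_lc_l-\gamma G_{l-1}$.

Let $\chi_l$ indicate that $\|G_i\|^2\le2n$ for all $i\le l$. Each $G_i$ with $i\ge1$ is standard normal, so $P(\chi_J=0)\to0$.

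Write $E_l$ for the expectation over $(G_0,Z_1,\dots,Z_l)$ and two independent draws from the posterior of $(c_1,\dots,c_l)$ given these data. A prime marks the second draw. Define
$$O_l=\langle G_l,G_l'\rangle,\qquad f_l=\chi_l\chi_l'\exp(c_*O_l^2/n),\qquad \Xi_l=E_lf_l .$$
The universal constant $c_*\in(0,1]$ is chosen, using Bernstein's inequality, so that
$$E\exp\{4c_*\min(W^2,4n^2)/n\}\le2 \tag{A.1}$$
whenever $W$ is a centered sum of $n$ i.i.d. products of two jointly Gaussian standard normal variables. We claim that $\Xi_J\le3$ for large $n$.

Let $\mathbb Q$ be the standard Gaussian law for $Z_l$, and put
$$\Lambda=\exp(\gamma G_{l-1}^\top Z_lc_l-\gamma^2\|G_{l-1}\|^2/2).$$
Let $[\cdot]$ average over the posterior at stage $l-1$ and the prior of $c_l$, independently for the two draws. The conditional density of $Z_l$ relative to $\mathbb Q$ is $[\Lambda]$, and $[\Lambda\Lambda']=[\Lambda]^2$. Bayes' formula and two applications of the Cauchy–Schwarz inequality give
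$$\Xi_l=E\,E_{\mathbb Q}\frac{[\Lambda\Lambda'f_l]}{[\Lambda]}\le E\,E_{\mathbb Q}[\Lambda\Lambda'f_l^2]^{1/2}\le\big(E[E_{\mathbb Q}\Lambda\Lambda'f_l^2]\big)^{1/2}. \tag{A.2}$$

Put $R=\langle c_l,c_l'\rangle$. The measure $\Lambda\Lambda'\,d\mathbb Q$ is $\exp(\gamma^2O_{l-1}R)$ times the law of
$$\Gamma+\gamma G_{l-1}c_l^\top+\gamma G_{l-1}'c_l'^\top,$$
where $\Gamma$ is a standard Gaussian matrix. Under this law,
$$G_l=\Gamma c_l+\gamma RG_{l-1}',\qquad G_l'=\Gamma c_l'+\gamma RG_{l-1}.$$

Suppose that $\chi_l\chi_l'=1$. Both correction terms then have norm at most $|R|\sqrt{2n}$, and $\|\Gamma c_l\|\le2\sqrt{2n}$. With $W=\langle\Gamma c_l,\Gamma c_l'\rangle-nR$, it follows that
$$|O_l|\le\min(|W|,2n)+7n|R|.$$
By (A.1),
$$E_{\mathbb Q}\Lambda\Lambda'f_l^2\le2\chi_{l-1}\chi_{l-1}'\exp(\gamma^2O_{l-1}R+196nR^2).$$

Condition (3.3) gives $Ee^{uR}\le e^{Ku^2/N}$. Integrating this over a Gaussian $u$ shows that $Ee^{392nR^2}\le4$ for large $n$. By the Cauchy–Schwarz inequality, the average of the last display over $(c_l,c_l')$ is at most
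$$4\chi_{l-1}\chi_{l-1}'\exp(2KO_{l-1}^2/N)=4f_{l-1}^{\varrho},\qquad \varrho=\frac{2Kn}{c_*N}\lesssim n^{-\omega}.$$
Jensen's inequality and (A.2) now yield $\Xi_l\le2\,\Xi_{l-1}^{\varrho/2}$. Because $\Xi_0\le e^{4n}$ and $n\varrho^J\to0$, the claim follows.

The two chains are independent, and their law does not depend on $\iota$. It remains to treat the block $z^0$, which is pure noise when $\iota=0$. Put $H=G_J^X+G_J^Y$, and let $\chi$ be the product of the indicators of the two chains.

For two posterior draws given both chains, $\langle H,H'\rangle$ is a sum of four terms. Two are overlaps $O_J$. Each of the other two is marginally an inner product of independent standard normal vectors, and is at most $2n$ in absolute value when $\chi\chi'=1$. The claim, (A.1), and convexity give
$$E\,\chi\chi'\exp\{c_*\langle H,H'\rangle^2/(16n)\}\le3 .$$

Define $\Lambda$ and $[\cdot]$ as before, with $H$ and $c^0$. By (3.3) and the inequality $y^u-1\le uy$, for $y\ge1$ and $0\le u\le1$,
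$$E\,E_{\mathbb Q}([\chi\Lambda]-[\chi])^2\le E\,\chi\chi'\{\exp(K\langle H,H'\rangle^2/N)-1\}\lesssim n/N .$$
Hence, $E\,E_{\mathbb Q}|[\Lambda]-1|\le C\sqrt{n/N}+2P(\chi=0)\to0$. ∎

### A.2. Proof of Lemma 1

Let $\ell_y$ be the Lagrange polynomial of the grid point $y$, and define
$$\pi_x(\{y\})=\int\ell_y(\zeta+x)\,\pi(d\zeta).$$
These weights sum to one and differ from $\pi(\{y\})$ by at most $C_J|x|/\tau$. For small $c_J$, they are therefore nonnegative, and $\pi_x(\{0\})\ge1-2\kappa$.

Interpolation is exact up to degree $2J$, so $\pi_x$ and the shift of $\pi$ by $x$ have the same first $2J$ moments. Both laws are supported in $[-2\tau,2\tau]$. Expand the two mixture densities, relative to $N(0,\sigma_0^2)$, in Hermite polynomials. Their squared $L^1$ distance is then at most $\sum_{k>2J}4(2\tau/\sigma_0)^{2k}/k!$, which proves the lemma. ∎

### A.3. Proof of Theorem 1, part 1)

It suffices to treat the largest term of (1.3). For each term, we give priors on the null and the alternative whose data laws have total variation distance $o(1)$. Scores that are not specified are independent standard normal variables with zero coefficients.

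For the last three terms, one tested curve has a single nonzero coefficient $g$, with $|g|\le1$, on a score $X$. We place $X$ at the frequency $k=\lfloor|g|^{-1/\alpha}\rfloor$. The Sobolev bound then holds, and
$$\|\beta_j\|_{L^2}=k^{a/2}|g|\asymp|g|^{\delta/\alpha}. \tag{A.3}$$

*The first term.* Put $u=\min\{1,r(L_h)\}$, $s=\lceil u^{-1/\alpha}\rceil$, and $\mu=u/\log n$. Under the null, $Y$ and all scores are independent standard normal variables.

Under the alternative, add $\mu Yv$ to the scores. Here, $v$ has independent entries $\pm s^{-1/2}$ at the frequencies $s+1,\dots,2s$ of a uniformly chosen $j\in\mathcal H$. The regression coefficient is $\mu v/(1+\mu^2)$. Thus, (C1) and (C2) hold for large $n$, and $\|\beta_j\|_{L^2}\gtrsim u^{\delta/\alpha}/\log n$.

Given $\mathbf Y$ with $\|\mathbf Y\|^2\le2n$, the chi-squared divergence is $h^{-1}\{\cosh^s(y/s)-1\}$, where $y=\mu^2\|\mathbf Y\|^2$. By (R),
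$$\cosh^s(y/s)\le\exp\{\min(y,y^2/s)\}=\exp\{o(L_h)\}. \tag{A.4}$$
The divergence therefore tends to zero.

*The second term.* If $p<n^3$, this term is dominated by the third, so assume that $p\ge n^3$. Put $u=\min\{1,r(L)\}$, $s=\lceil u^{-1/\alpha}\rceil$, and $\mu^2=\min(1,qu^2)/\log n$. Keep the same null.

Choose a set $S$ of $q-1$ curves uniformly, excluding the curve of $X$. Let $v$ be a unit vector proportional to independent signs on $S\times[s]$, and add $\mu(X+Y)v$ to the scores. The regression coefficients are $\mu v/(1+\mu^2)$ on these scores and $g=-\mu^2/(1+\mu^2)$ on $X$. Again, (C1) and (C2) hold for large $n$.

Condition on $(\mathbf X,\mathbf Y)$ with $\|\mathbf X+\mathbf Y\|^2\le3n$. The calculation in (A.4) bounds the second moment of the likelihood ratio by
$$E\,p^{o(1)|S\cap S'|}\le\exp\{q^2p^{o(1)}/(p-1)\}\to1 .$$
Here, $S'$ is an independent copy of $S$, and we bounded the hypergeometric moment generating function by the binomial one (Hoeffding (1963)). Now apply (A.3).

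If $q\le n^{1/3}$, the last two terms of (1.3) are at most $n^{-1/2}\le r(L_h)$. We therefore assume that $q>n^{1/3}$, and fix $\omega<1/(2\alpha)$ sufficiently small in terms of $\nu$.

*The fourth term.* Use (3.1) and (3.4) with
$$m=\lfloor(q-1)/(2J+1)\rfloor,\qquad d=\lceil n^{1+\omega}/m\rceil,\qquad \mu=c\min(1,\sqrt m\,d^{-\alpha}).$$
By (3.2), each nuisance curve has a coefficient vector of norm at most $C\mu/\sqrt m\le d^{-\alpha}$, so (C2) holds. Also,
$$|g_1|\gtrsim n^{-\alpha\omega}\min\{1,\sqrt q\,(q/n)^\alpha\}.$$
Proposition 1 and (A.3) give the result.

*The third term.* We may assume that $q\le n^{1-1/(2\alpha)}$, because otherwise the fourth term is larger. Use (3.1) and (3.4) with $d=\lfloor n^{1/(2\alpha)}\rfloor$ and $m=\lceil n^{1+\omega}/d\rceil$. Then, $m\ge q$ and $(2J+1)m<p$ for large $n$.

Let $\mathbf Z$ be the $n\times(2J+1)N$ matrix of all blocks. By (G2), we can choose $\sigma_0=(CN)^{-1/2}$ so that $\sigma_0\|\mathbf Z\|\le1$ with probability tending to one, uniformly in the $c^b$. Set
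$$\tau=n^{-\omega}\sigma_0,\qquad\kappa=\frac{q}{8(2J+1)m},\qquad\mu=c\,\kappa\tau\sqrt m .$$
For small $c$, Lemma 1 applies to every shift $x_{\iota b}=\Delta_{\iota b}/\sqrt m$. Moreover,
$$|g_1|\asymp q\,n^{-\omega}\sqrt d/N\asymp q\,n^{-1+1/(4\alpha)-2\omega}. \tag{A.5}$$

Define the data law $\mathbb P_\iota$ as follows. The predictors have their law in (3.1), and the response is
$$Y=g_\iota X+\sum_{b,i}\zeta_{bi}\langle z^b_i,u_{bi}\rangle+N(0,v_\iota+1). \tag{A.6}$$
Here, $z_i^b$ holds the scores of curve $i$ in block $b$. The coefficients $\zeta_{bi}\sim\pi_{x_{\iota b}}$ are independent and are drawn once for the whole sample.

We have $|\zeta_{bi}|\le\tau\le d^{-\alpha}$. The number of nonzero $\zeta_{bi}$ is a sum of independent indicators with mean at most $q/4$. Hence, (C2) holds with prior probability tending to one, and conditioning on it changes $\mathbb P_\iota$ by $o(1)$. It remains to show that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.

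Let $\mathbb P_\iota^*$ be defined in the same way, but with $\zeta_{bi}-x_{\iota b}\sim\pi$. Condition on the directions and the predictors, with $\sigma_0\|\mathbf Z\|\le1$. We can generate (A.6) by first adding $N(0,\sigma_0^2I)$ noise to the vector $(\zeta_{bi}u_{bi})$, and then using an error with covariance $(v_\iota+1)I-\sigma_0^2\mathbf Z\mathbf Z^\top$. The laws of the perturbed vector under $\mathbb P_\iota$ and $\mathbb P_\iota^*$ differ only along the $u_{bi}$. Thus, Lemma 1 gives
$$\mathrm{TV}(\mathbb P_\iota,\mathbb P_\iota^*)\le Cm\,n^{-\omega(2J+1)}+o(1)\to0. \tag{A.7}$$

Next, suppose that we observe the chain data (3.1) together with
$$\Upsilon_{bi}=\zeta_{bi}u_{bi}+N(0,\sigma_0^2I_d),\qquad\zeta_{bi}\ \text{i.i.d. from }\pi .$$
Add $\mathbf Z\Upsilon$ and an independent $N(0,I-\sigma_0^2\mathbf Z\mathbf Z^\top)$ vector to the response. By (3.2), the output has law $\mathbb P_\iota^*$, apart from the event $\sigma_0\|\mathbf Z\|>1$. Neither this operation nor the joint law of $\Upsilon$ and the directions depends on $\iota$. It is therefore enough to apply Proposition 1 conditionally on $\Upsilon$.

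With probability tending to one, $\|\Upsilon_{bi}\|^2\le4d\sigma_0^2$ for all $b$ and $i$. Given $\Upsilon$, the $u_{bi}$ are independent. The density $f$ of $u_{bi}$, relative to its uniform prior, is proportional to
$$\int\cosh(\zeta\langle\Upsilon_{bi},u\rangle/\sigma_0^2)\,e^{-\zeta^2/(2\sigma_0^2)}\,\pi(d\zeta).$$
This integral lies between $e^{-1/2}$ and $\cosh(\langle\Upsilon_{bi},u\rangle/\sigma_0)$. Hence, $f$ is even, and $f^2$ has prior mean at most $e^9$.

By the Cauchy–Schwarz and Hoeffding inequalities, for each unit vector $w$,
$$P(|\langle w,u_{bi}\rangle|>y\mid\Upsilon)\le Ce^{-dy^2/4}.$$
Together with symmetry, this gives $E(e^{\langle w,u_{bi}\rangle}\mid\Upsilon)\le e^{K\|w\|^2/d}$ for all $w$, with $K$ universal. Multiplying over $i$ yields (3.3).

Thus, $\mathrm{TV}(\mathbb P_0^*,\mathbb P_1^*)\to0$. Combining this with (A.3), (A.5), and (A.7) completes the proof. ∎

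## B. Proofs of the Upper Bounds

### B.1. Proof of Proposition 2

Put $x=qL+t$ and $y=q+t+L_h$, so that $y\lesssim x$ and $n\lambda^2=qD+x$. We have $\psi\ge n^{-1/2}$, $t\lesssim n^{2/7}$, $D\lesssim n^{1/3}$, and $\lambda\lesssim n^{-\omega/2}$. We first verify that
$$\lambda^2y\lesssim n\psi^2,\qquad x+\sqrt{qdx}\lesssim n\psi,\qquad qd^{-2\alpha}\lesssim\psi,\qquad\lambda\sqrt q\,D^{-\alpha}\lesssim n^{\nu/4}\psi. \tag{B.1}$$

By (1.3), $x\lesssim n\psi$ and $q^2D\lesssim n^2\psi^2$. Also,
$$qDt\le q^2D+Dt^2\lesssim n^2\psi^2,\qquad qDL_h\le(q^2+D^2)L_h\lesssim n^2\psi^2 .$$
This proves the first bound. The second follows from (R) and $qdt\le qDt$. For the last two, use
$$\sqrt q\,D^{-\alpha}\le\sqrt{q/n}+n^{\nu/4}\psi,\qquad d^{-2\alpha}\le r(L)^2+D^{-2\alpha},$$
together with $\psi\le n^{-\nu}$ and the first bound.

Unless stated otherwise, we apply concentration inequalities with tail parameter $Cx$. For large $C$, this permits a union bound over $\mathcal N\times\mathcal S\times\mathcal S$, with failure probability at most $p^{-3}$. Each step is analyzed conditionally on the earlier ones.

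*Analysis of Step 1.* We show by induction that $R_i=I_T-\Sigma w_i$ has a decomposition
$$R_i=R_i^{(1)}+R_i^{(2)},\qquad\|R_i^{(1)}\|\le(1-M^{-2})^i,\qquad\|R_i^{(2)}\|_*\le2i\lambda\log n,$$
and that $\|B_i\|\le(1-M^{-2})^i$. The decomposition is immediate for $i=0$.

The bounds on the earlier $B_k$ imply that $\|w_i\|\le M$. The vector $(z_T,W_Dz_S,w_i^\top z)$ therefore has a covariance of bounded norm and of trace $O(t+qD)$. By (G2), $\|(\hat\Sigma_i-\Sigma)w_i\|_*\le\lambda\log n$ for large $n$.

Consequently, $R_i^{(1)}$ is feasible in (4.1). This gives $\|B_i\|\le(1-M^{-2})^i$ and $\|R_i-B_i\|_*\le(2i+2)\lambda\log n$. The identity
$$R_{i+1}=(I-\Sigma/M)B_i+(R_i-B_i)$$
closes the induction. At the last iterate, $\|R_i^{(1)}\|\le1/n$. Hence,
$$\|\mathrm{Cov}(V)\|\lesssim1,\qquad\|\mathrm{Cov}(z_T,V)-I\|+\max_{S\in\mathcal S}\|W_D\mathrm{Cov}(z_S,V)\|\lessapprox\lambda. \tag{B.2}$$

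*Analysis of Step 2.* For disjoint $F,S\in\mathcal S$, let $e_S$ and $\hat e_S$ be the sums of $e_l(F)$ and $\hat e_l(F)$ over $l\in S$. By (G3), each of the two weighted sample covariances has the form
$$k\,W_d\mathrm{Cov}(z_S,U_F)+\sqrt{k/n}\,\zeta .$$
Here, $k$ is a chi-squared variable divided by its degrees of freedom. The vector $\zeta$ is independent of $k$ and centered Gaussian, with a covariance of bounded norm and of trace $O(qd)$.

We may assume that $k\in[1/2,2]$ in both subsamples. The cross terms in $\hat e_S$ are then at most $C\sqrt{e_Sx/n}\le e_S/8+Cx/n$ in absolute value. By (G1) and (B.1), simultaneously for all $v$, $F$, and $S$,
$$e_S/8-C\psi\le\hat e_S\le8e_S+C\psi. \tag{B.3}$$

Now let $F=F(S)$. If $S\setminus F$ is nonempty, it avoids $\mathcal L(F)$, so the list has $n^3$ members. Because $\sum_le_l(F)\le M\,\mathrm{Var}(U_F)\lesssim1$, the list contains a set $S'$ of size $|S\setminus F|$ with $e_{S'}\lesssim q/n^3$. By the definition of the list, $\hat e_{S\setminus F}\le\hat e_{S'}$. Two applications of (B.3) give
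$$\|W_d\mathrm{Cov}(z_{S\setminus F},U_F)\|^2\lesssim\psi. \tag{B.4}$$

*Analysis of Step 3.* Let $S_*=\{l\ne j:\beta_l\ne0\}$, and consider any $S\in\mathcal S$ that contains $S_*$. Put $F=F(S)$ and $U_A=U-E(U\mid z_A)$. By (C1), (B.2), and (B.4),
$$\mathrm{Var}(U-U_F)\le\mathrm{Var}(U-U_A)\lessapprox\lambda^2,\qquad\mathrm{Var}(U_F-U_A)\lesssim\psi. \tag{B.5}$$

The part of the regression function outside $A$ is $f=z_T^\top g_T+f_1+f_2+f_3$, where:

- $f_1$ contains the frequencies $d<k\le n$ of the curves in $S\setminus F$;
- $f_2$ contains the frequencies $D<k\le n$ of the curves in $F$;
- $f_3$ contains the frequencies $k>t$ of curve $j$ and $k>n$ of the other curves.

By (C2), their standard deviations are $O(\sqrt q\,d^{-\alpha})$, $O(\sqrt q\,D^{-\alpha})$, and $O(\psi)$, respectively. The first two orders also bound the norms of the corresponding coefficient vectors after multiplication by $W_d^{-1}$ and $W_D^{-1}$.

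Using (B.5), compare $U_A$ with $U_F$ for $f_1$, and with $U$ for $f_2$ and $z_T^\top g_T$. Then, (B.1), (B.2), and (B.4) yield
$$
\begin{aligned}
|\mathrm{Cov}(U_A,f)-v^\top g_T|&\lessapprox\lambda\|g_T\|+\sqrt{\psi q}\,d^{-\alpha}+\lambda\sqrt q\,D^{-\alpha}+\psi\\
&\lesssim\lambda\|g_T\|+n^{\nu/4}\psi.
\end{aligned}\tag{B.6}
$$
By (G3) and Bernstein's inequality, $\mathbf U^\top(I-P_A)\mathbf f/n_0$ differs from $(1-|A|/n_0)\mathrm{Cov}(U_A,f)$ by at most $C\sqrt{\mathrm{Var}(f)x/n}$. We have $x/n\lesssim\min(\lambda^2,\psi)$ and $|A|/n_0\lesssim\lambda^2$. Thus, this sample quantity also satisfies the bound (B.6).

For the regression errors, put $\xi=\mathbf V^\top\boldsymbol\epsilon/n_0$. Steps 1 and 2 use only the predictors, so $\xi$ is conditionally Gaussian. Its conditional covariance is at most $CI/n$, by (G2). We have
$$\mathbf U^\top(I-P_A)\boldsymbol\epsilon=n_0v^\top\xi-\mathbf U^\top P_F\boldsymbol\epsilon-\mathbf U^\top(P_A-P_F)\boldsymbol\epsilon .$$
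The variables $U_F$ and $U_A$ are independent of the scores on which they are conditioned, and $P_A-P_F$ has rank at most $2qd$. Hence, (G1) and (B.5) give
$$\|P_F\mathbf U\|^2\lessapprox n\lambda^2,\qquad\|(P_A-P_F)\mathbf U\|^2\lesssim n\psi+qd+x .$$

Now condition on the predictors. By (4.2), the term with $P_F$ requires a union bound over only $5^t(n^3+1)^{2q}$ vectors. We therefore use the tail parameter $Cy\log n$ for it, with failure probability at most $1/(2nh)$. By (B.1),
$$\frac{|\mathbf U^\top P_F\boldsymbol\epsilon|}{n_0}\lessapprox\lambda\sqrt{\frac yn}\lesssim\psi,\qquad\frac{|\mathbf U^\top(P_A-P_F)\boldsymbol\epsilon|}{n_0}\lesssim\frac{\sqrt{(n\psi+qd+x)x}}{n}\lesssim\psi .$$

We have shown that $|Q_S(v)-v^\top(g_T+\xi)|\le\mathcal E$ for all $v\in\mathcal N$ and all $S\in\mathcal S$ containing $S_*$, where $\mathcal E\lessapprox\lambda\|g_T\|+n^{\nu/4}\psi$.

Taking $S_1=S_*$ bounds $Q(v)$ from above, and taking $S_2=S_*$ bounds it from below. Hence, $|Q(v)-v^\top(g_T+\xi)|\le\mathcal E$. The definition of $\hat g$ and the net property give $\|\hat g-g_T-\xi\|\le4\mathcal E$, which is the stated bound for large $n$.

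The failure probabilities sum to at most $1/(nh)$. No constraint on $g_T$ was used. ∎

### B.2. Proof of Theorem 1, part 2)

We may assume that $\nu<1$. If $\psi_n>n^{-\nu}$, then $n^\nu\rho_n>1$ and the alternative is empty. Otherwise, use the test (4.3).

Write $\hat g_j^{(i)}=g_T+\xi_i+e_i$. The two halves of the data are independent. Therefore, by (G1) and (R), with probability tending to one and simultaneously for $j\in\mathcal H$,
$$|\langle\xi_1,\xi_2\rangle|\lessapprox\psi_n^2,\qquad|\langle\xi_i,g_T+e_{3-i}\rangle|\lessapprox\psi_n\|g_T+e_{3-i}\|,\quad i=1,2 .$$
Together with Proposition 2, this gives
$$\big|\langle\hat g_j^{(1)},\hat g_j^{(2)}\rangle-\|g_T\|^2\big|\le\|g_T\|^2/2+o(n^\nu\psi_n^2).$$

Under the null, $g_T=0$ for all $j\in\mathcal H$, and the test accepts. Under the alternative, we use
$$\|\beta_j\|_{L^2}^2\le t^a\|g_T\|^2+t^{-2\delta}. \tag{B.7}$$
This shows that $\|g_T\|\gtrsim n^\nu\psi_n$ for some $j\in\mathcal H$, and the test rejects. ∎

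### B.3. Proof of Theorem 2

Assume that $\nu<1$, and put $\psi=\psi_n+n^{-\alpha/(2\alpha+1)}$. If $\psi>n^{-\nu}$, the zero estimator suffices. Otherwise, Proposition 2 applies, and $\|\xi\|^2\lesssim(t+L)/n\lesssim\psi^2$ for all $j$, with probability tending to one.

For each $j$, subtract $z_T^\top\hat g$ from the response, estimate the remaining coefficient on fresh data, and update $\hat g$. Each round turns an error $u$ into at most $Cn^{\nu/3}\psi+n^{-\omega/3}u$. After $\lceil3/\omega\rceil$ rounds, the error is $O(n^{\nu/3}\psi)$. Set $\hat\beta_j=\sum_{k\le t}k^{a/2}\hat g_k\phi_k$. The calculation in (B.7) gives the upper bound.

For the lower bound, an estimator with error $n^{-\nu/2}\rho_n$ would yield a test that contradicts part 1) of Theorem 1.

It remains to treat the term $n^{-\alpha/(2\alpha+1)}$. Take $\Sigma=I$, $\sigma=1$, $s=\lceil n^{1/(2\alpha+1)}\rceil$, and $g_{1k}=\pm cn^{-1/2}$ for $s<k\le2s$, with all other coefficients zero. These models satisfy (C2) for small $c$, and neighboring sign patterns have Kullback–Leibler divergence $2c^2$. By Pinsker's inequality, any estimator misses a fixed fraction of the signs on average, under the uniform prior. It therefore misses a fixed fraction with probability bounded away from zero. On that event, its $L^2$ error is at least of order $(s^{a+1}/n)^{1/2}\asymp n^{-\delta/(2\alpha+1)}$. ∎
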